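\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Dom}{\mathscr{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

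\begin{document}

\title{\bf It\^o's formula for controlled superprocesses without mixed second derivatives, and its converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove It\^o's formula for controlled superprocesses without assuming that the functional has a second linear derivative. It is enough that the functional and the derivatives appearing in the formula are continuous and bounded on sets of bounded mass. In particular, second derivatives in the measure are needed only along the half-lines $\mu+z\delta_x$. The formula holds for c\`adl\`ag measure-valued processes on a Polish space whose continuous noise is an orthogonal martingale measure, whose compensated jumps are point masses, and whose drift acts through an operator with a smoothing property. This covers diffusions with predictable coefficients as well as Feller motions. The proof samples the measure by Poisson particles of mass $m$, each of which is moved for a time of order $m$.

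On $\R^d$ we also prove the converse. Among time-independent functionals and integrands that are continuous and bounded on sets of bounded mass, no others satisfy such a formula for all bounded, possibly degenerate, coefficients. In the same setting we characterize the functionals whose drift is bounded in terms of the coefficients and the mass. We give a functional that satisfies the formula but is twice continuously differentiable on no open set, and we extend the verification theorem to the new class.
\end{abstract}

\bigskip
\noindent{\bf Keywords.} It\^o's formula, controlled superprocesses, measure-valued processes, linear functional derivative, Poisson approximation

\section{Introduction}

It\^o's formula connects a stochastic dynamics with the partial differential equations attached to it. In stochastic control it also fixes the meaning of a classical solution, since a verification argument applies to those solutions of the Hamilton--Jacobi--Bellman (HJB) equation for which the formula is available. It is therefore natural to look for the largest class of such functions.

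For flows of probability measures, mean-field theory has produced chain rules in terms of Lions derivatives and linear derivatives \cite{CD,GPW}. When the flow is random, the second derivative in the measure enters. This is the case for conditional laws \cite{CD}, filtering equations \cite{Mar} and measure-valued martingales \cite{CKLS}; see \cite{FM} for processes in the dual of a nuclear space. For $C^1$ functionals of conditional laws there is a weak Dirichlet decomposition \cite{BTW}, whose remainder is not explicit.

Branching populations lead instead to random finite measures. A controlled superprocess on $\R^d$ satisfies, for test functions $\varphi$,
\begin{equation}\label{eq:csp}
\mu_t(\varphi)=\mu_0(\varphi)+\int_0^t\mu_s(L_s\varphi)\,ds+\int_0^t\!\!\int\sqrt{\gamma_s(x)}\,\varphi(x)\,\cW(ds,dx),
\end{equation}
where $L_s\varphi=b_s\cdot\nabla\varphi+\frac12\tr(\sigma_s\sigma_s^\top\nabla^2\varphi)$ and $\cW$ is an orthogonal martingale measure with intensity $\mu_s(dx)ds$. Stochastic calculus for cylindrical functions of measure-valued processes goes back to Dawson \cite{Daw}. Jacka and Tribe \cite[Theorem 3]{JT} treated random branching rates and functionals with three derivatives in the measure, each in the domain of the generator of the motion. Under these conditions Mandler and Overbeck \cite{MO} identified the martingale part for Dawson--Watanabe processes, and they also obtained a path-dependent version. The results closest to ours are those of Ocello \cite[Proposition 4.2]{Oc} and Li \cite[Theorem 3.1]{Li}, and the latter is our starting point. Both give the formula for controlled superprocesses with bounded coefficients and $F\in C_b^{2,2}$. This requires a second linear derivative $\frac{\delta^2F}{\delta\mu^2}(\mu,x,y)$ that is twice differentiable in space.

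All these results for superprocesses use the whole kernel $\frac{\delta^2F}{\delta\mu^2}(\mu,x,y)$, although the formula involves only
\[
F'(\mu,x)=\frac{d}{dz}F(\mu+z\delta_x)\Big|_{z=0+},\qquad
F''(\mu,x)=\frac{d^2}{dz^2}F(\mu+z\delta_x)\Big|_{z=0+},
\]
and the first two spatial derivatives of $F'$. We prove that the formula holds as soon as $F$ and these quantities are continuous and bounded on sets of bounded mass. Theorem \ref{thm:main} does so for a wider class of processes, which allows a Polish state space, Feller motions and branching with jumps. For \eqref{eq:csp} the condition is also necessary, if the formula is to hold for all bounded coefficients with integrands that are continuous and bounded on sets of bounded mass (Theorem \ref{thm:converse}). Theorem \ref{thm:lip} is the analogous characterization for bounded drifts. The gain cannot be obtained by localizing the earlier theorems: our class contains a functional whose mixed second difference quotients diverge at every measure without full support (Proposition \ref{prop:example}).

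In finite dimension, with a diagonal diffusion matrix, mixed derivatives are removed by a routine convolution. On the space of measures the two natural regularizations each call for a derivative that we do not have. Smoothing in space spreads a point mass and produces mixed derivatives. Sampling by particles produces spatial derivatives of the second derivative. Informally, if particles of mass $m$ are displaced by a distance $\varepsilon$, the two errors are $o(\varepsilon^2/m)$ and $o(m/\varepsilon^2)$, and both vanish at the parabolic scale $\varepsilon^2=m$. The rigorous version of this observation is Proposition \ref{prop:approx}, which is the main new step.

The other ingredients are known. Passing to the limit from cylindrical functions is the strategy of \cite{JT,GPW,CKLS,Oc}. Sampling a measure by particles is used in \cite{CD,Mar}, and Cosso and Martini \cite{CM} also mollify each particle. They remove the mollification before increasing the number of particles, and their second-order result assumes all second derivatives. Our Poisson average is a measure-valued form of the Sz\'asz operator \cite{Sz}.

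Section \ref{sec:prelim} introduces the functionals and the processes. Section \ref{sec:ito} contains the formula, its proof and its main special cases. The converse results and the example are in Section \ref{sec:converse}, and the verification theorem is in Section \ref{sec:hjb}.

\section{Notations and Preliminaries}\label{sec:prelim}

\subsection{Space of finite measures}

Let $(E,\mathrm d)$ be a Polish space and let $M(E)$ be the set of finite Borel measures on $E$, with the weak topology. We write $\mu(\varphi)=\langle\varphi,\mu\rangle=\int\varphi\,d\mu$, $|\mu|=\mu(E)$ and $M_R=\{\mu:|\mu|\le R\}$. For a function $G$ of $(t,\mu,x)$, or of some of these variables, $\|G\|_R$ is the supremum of $|G|$ over $[0,T]\times M_R\times E$. We call $G$ \emph{bounded on balls} if $\|G\|_R<\infty$ for every $R$. A kernel $K$ acts on functions by $K\varphi(x)=\int K(x,dy)\varphi(y)$, and on measures by $(\mu K)(\varphi)=\mu(K\varphi)$.

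We use the following standard consequence of tightness. If $S$ is a metric space and $g\in C_b(S\times E^n)$, then
\begin{equation}\label{eq:cont}
(s,\lambda)\longmapsto\int_{E^n} g(s,y)\,\lambda^{\otimes n}(dy)\quad\text{is continuous on }S\times M(E).
\end{equation}

Fix a dense sequence $(e_i)$ in $E$. For $i\le j$ put
\[
w_{ji}(x)=\Big(\tfrac1j+\min_{l\le j}\mathrm d(x,e_l)-\mathrm d(x,e_i)\Big)^+,\qquad
\psi_{ji}=\frac{w_{ji}}{\sum_{l\le j}w_{jl}},\qquad
\pi_j(x,\cdot)=\sum_{i\le j}\psi_{ji}(x)\delta_{e_i}.
\]
The denominator is at least $1/j$, so $\psi_{ji}\in C_b(E)$. The Markov kernels $\pi_j$ satisfy $\pi_j(x,\cdot)\to\delta_x$ for every $x$. Hence $\mu\pi_j\to\mu$ for every $\mu\in M(E)$.

\subsection{The spatial operator}

A family $(\Gamma_m)_{0<m\le1}$ of signed or vector-valued kernels on $E$ is \emph{localizing} if $\sup_{m,x}|\Gamma_m|(x,E)<\infty$ and, for each $x$ and each open set $O\ni x$, $|\Gamma_m|(x,E\setminus O)\to0$ as $m\to0$.

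\begin{assumption}\label{ass:D}
$\Dom\subset C_b(E)$ is a vector space containing the constants. The map $\cD:\Dom\to C_b(E;\R^k)$ is linear, and the first component of $\cD\varphi$ is $\varphi$. There are localizing families $(K_m)$, $(J_m)$, $(H_m)$, with $K_m$ Markov and $K_mC_b(E)\subset\Dom$, such that for $\varphi\in\Dom$ and $\psi\in C_b(E)$
\begin{equation}\label{eq:JB}
\cD K_m\varphi=K_m\cD\varphi,\qquad K_m\varphi-\varphi=m\,J_m\cD\varphi,\qquad m\,\cD K_m\psi=H_m\psi .
\end{equation}
\end{assumption}

Here $J_m$ takes its values in row vectors and $H_m$ in column vectors. The last two identities are kernel forms of the Jackson and Bernstein inequalities of approximation theory. Assumption \ref{ass:D} is in force throughout.

\begin{example}\label{ex:Rd}
Let $E=\R^d$, $\Dom=C_b^2(\R^d)$ and $\cD\varphi=(\varphi,\nabla\varphi,\nabla^2\varphi)$. Let $K_m$ be convolution with the centred Gaussian density $p_m$ of covariance $mI$. The first identity is clear. The second follows from $K_m\varphi-\varphi=\frac12\int_0^mK_s(\tr\nabla^2\varphi)\,ds$. In the third, $H_m$ is convolution with $m(p_m,\nabla p_m,\nabla^2p_m)$, whose modulus is at most $Cp_{2m}$. We always make this choice on $\R^d$ unless a generator is specified.
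\end{example}

\begin{example}\label{ex:Feller}
Let $(P_t)$ be a Markov transition semigroup on $E$ that preserves $C_b(E)$, with $t\mapsto P_t\psi(x)$ continuous for $\psi\in C_b(E)$. Let $\Dom$ consist of the $\varphi\in C_b(E)$ for which $P_t\varphi=\varphi+\int_0^tP_s\mathcal A\varphi\,ds$ for all $t$, with some $\mathcal A\varphi\in C_b(E)$. Put $\cD\varphi=(\varphi,\mathcal A\varphi)$ and $K_m=\int_0^\infty e^{-u}P_{mu}\,du$. The resolvent identities $m\mathcal AK_m\psi=K_m\psi-\psi$ and $\mathcal AK_m\varphi=K_m\mathcal A\varphi$ give \eqref{eq:JB}, with $J_m=(0,K_m)$ and $H_m=(mK_m,K_m-I)^\top$. This includes every conservative Feller generator on a compact metric space.
\end{example}

\subsection{Derivatives along point masses}

For $F:[0,T]\times M(E)\to\R$, let $F'(t,\mu,x)$ and $F''(t,\mu,x)$ be the first and second right derivatives at $0$ of $z\mapsto F(t,\mu+z\delta_x)$. The operators $\cD$ and $\nabla$ act on the variable $x$.

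\begin{definition}\label{def:C}
The class $\cC$ consists of the functions $F$ such that
\begin{itemize}
\item $t\mapsto F(t,\mu)$ is $C^1$, $z\mapsto F(t,\mu+z\delta_x)$ is $C^2$ on $[0,\infty)$, and $F'(t,\mu,\cdot)\in\Dom$;
\item $F$, $\partial_tF$, $\cD F'$ and $F''$ are jointly continuous and bounded on balls.
\end{itemize}
The auxiliary class $\cC_0\supset\cC$ is defined in the same way, except that joint continuity is required only of $F$, $\partial_tF$ and $F'$, while $\cD F'$ and $F''$ are Borel. We write $G_n\to G$ \emph{in $\cC_0$} if all these functions belong to $\cC_0$, and $G_n,\partial_tG_n,\cD G_n',G_n''$ converge pointwise to $G,\partial_tG,\cD G',G''$ and are bounded on balls uniformly in $n$.
\end{definition}

The following known fact identifies $F'$ with the linear derivative $\frac{\delta F}{\delta\mu}$; compare \cite[Lemma 4]{JT}.

\begin{lemma}\label{lem:linear}
Let $F:M(E)\to\R$ be continuous and $C^1$ along every half-line $\mu+z\delta_x$. Suppose that $F'$ is continuous and bounded on balls. Then
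\[
F(\nu)-F(\mu)=\int_0^1\big\langle F'(\mu+\theta(\nu-\mu),\cdot),\nu-\mu\big\rangle\,d\theta,\qquad\mu,\nu\in M(E).
\]
\end{lemma}

\begin{proof}
The function $u\mapsto F(\sum_{i\le j}u_i\delta_{e_i})$ has continuous partial derivatives on $[0,\infty)^j$. The identity therefore holds for $\mu\pi_j$ and $\nu\pi_j$. Let $j\to\infty$, using \eqref{eq:cont} and dominated convergence.
\end{proof}

\subsection{Martingale measures}

We work on a filtered probability space satisfying the usual conditions. Let $\cM$ be a continuous orthogonal local martingale measure on $E$, with intensity $Q(ds,dx)$ \cite{Wal}. If $g$ is predictable and $\int g^2dQ<\infty$ a.s., then $\int_0^\cdot\!\int g\,d\cM$ is a continuous local martingale with bracket $\int_0^\cdot\!\int g^2dQ$.

Let $N(ds,dx,dz)$ be an integer-valued random measure, so that it has at most one atom at each time. Suppose that its compensator $\hat N$ has no atoms in time, and put $\tilde N=N-\hat N$. If $g$ is predictable and $\int g^2d\hat N<\infty$ a.s., then $\int_0^\cdot\!\int g\,d\tilde N$ is a purely discontinuous, locally square integrable martingale. Its predictable bracket is $\int_0^\cdot\!\int g^2d\hat N$, and its jumps are the values of $g$ at the atoms of $N$ \cite[II.1.27 and II.1.33]{JS}.

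\begin{assumption}\label{ass:mu}
The process $(\mu_t)_{t\le T}$ is adapted and c\`adl\`ag in $M(E)$. There are $\cM$ and $N$ as above, with $N$ defined on $(0,T]\times E\times(0,1]$, and an adapted $\R^k$-valued random measure $B$ on $(0,T]\times E$, such that
\[
|B|((0,T]\times E)+Q((0,T]\times E)+\int z^2\,d\hat N<\infty\quad\text{a.s.}
\]
For every $\varphi=K_m\psi$ with $0<m\le1$ and $\psi\in C_b(E)$, almost surely for all $t$,
\begin{equation}\label{eq:decomp}
\mu_t(\varphi)=\mu_0(\varphi)+\int_0^t\!\!\int\cD\varphi(x)\cdot dB+\int_0^t\!\!\int\varphi(x)\,d\cM+\int_0^t\!\!\int z\varphi(x)\,d\tilde N .
\end{equation}
\end{assumption}

Time integrals are over $(0,t]$. The measure $B$ may have atoms in time and need not be dominated by $\mu$. Its first component can thus carry large jumps, immigration, killing and non-local births of finite total mass. No moments are assumed.

\subsection{Controlled superprocesses}

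\begin{definition}\label{def:csp}
A \emph{controlled superprocess} is a continuous adapted process in $M(\R^d)$ that satisfies \eqref{eq:csp} for all $\varphi\in C_b^\infty(\R^d)$. Here $\cW$ is a continuous orthogonal local martingale measure with intensity $\mu_s(dx)ds$. The coefficients $b_s(x)\in\R^d$, $\sigma_s(x)\in\R^{d\times d}$ and $\gamma_s(x)\ge0$ are predictable random fields with $\int_0^T\mu_s(|b_s|+|\sigma_s|^2+\gamma_s)\,ds<\infty$ a.s., where $|\sigma|^2=\tr\sigma\sigma^\top$.
\end{definition}

The processes of \cite{Li,Oc} correspond to bounded coefficients such as $b(x,\mu_s,\alpha_s(x))$, for a control $\alpha$. Every controlled superprocess satisfies Assumption \ref{ass:mu}, with
\begin{equation}\label{eq:BQ}
dB=\big(0,b_s,\tfrac12\sigma_s\sigma_s^\top\big)\,\mu_s(dx)ds,\qquad d\cM=\sqrt{\gamma_s}\,d\cW,\qquad dQ=\gamma_s\,\mu_s(dx)ds,\qquad N=0 .
\end{equation}

\section{It\^o's formula for measure-valued processes}\label{sec:ito}

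\subsection{The formula and the Poisson approximation}

For $G\in\cC_0$ define the jump remainder
\[
\cR_s(G)=G(s,\mu_s)-G(s,\mu_{s-})-\langle G'(s,\mu_{s-},\cdot),\mu_s-\mu_{s-}\rangle .
\]

\begin{theorem}[It\^o's formula]\label{thm:main}
Suppose that Assumptions \ref{ass:D} and \ref{ass:mu} hold, and let $F\in\cC$. Then almost surely $\sum_{s\le T}|\cR_s(F)|<\infty$ and, for all $t\le T$,
\begin{equation}\label{eq:ito}
\begin{aligned}
F(t,\mu_t)={}&F(0,\mu_0)+\int_0^t\partial_tF(s,\mu_s)\,ds+\int_0^t\!\!\int\cD F'(s,\mu_{s-},x)\cdot B(ds,dx)\\
&+\frac12\int_0^t\!\!\int F''(s,\mu_{s-},x)\,Q(ds,dx)+\int_0^t\!\!\int F'(s,\mu_{s-},x)\,\cM(ds,dx)\\
&+\int_0^t\!\!\int zF'(s,\mu_{s-},x)\,\tilde N(ds,dx,dz)+\sum_{0<s\le t}\cR_s(F).
\end{aligned}
\end{equation}
\end{theorem}

We prepare the proof with two lemmas, which show that \eqref{eq:ito} is stable under limits, and two propositions, which construct the approximation. Let $(x_s,z_s)$ be the atom of $N$ at time $s$, with $z_s=0$ and $x_s=e_1$ if there is none. The compensator of $\sum_{s\le t}z_s^2$ is continuous and finite, so $\sum_{s\le T}z_s^2<\infty$ a.s.

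\begin{lemma}\label{lem:jump}
Let $R=1+\sup_{s\le T}|\mu_s|$. Almost surely, for all $s\in(0,T]$ and all $G\in\cC_0$,
\[
|\cR_s(G)|\le2\|\cD G'\|_R\,|B|(\{s\}\times E)+\tfrac12\|G''\|_R\,z_s^2 .
\]
\end{lemma}

\begin{proof}
Put $\lambda_s=\mu_{s-}+z_s\delta_{x_s}\in M_R$. Take jumps in \eqref{eq:decomp}. Outside one null set, the identity
\begin{equation}\label{eq:jump}
\langle\varphi,\mu_s-\lambda_s\rangle=\int\cD\varphi(x)\cdot B(\{s\},dx)
\end{equation}
holds for all $s$ and for the countably many functions $\varphi=K_{1/n}\psi_{ji}$. Now let $\varphi\in\Dom$. By linearity \eqref{eq:jump} holds for $K_{1/n}\pi_j\varphi$. By \eqref{eq:JB},
\[
\cD K_{1/n}\pi_j\varphi=nH_{1/n}\pi_j\varphi\ \xrightarrow[j\to\infty]{}\ nH_{1/n}\varphi=K_{1/n}\cD\varphi\ \xrightarrow[n\to\infty]{}\ \cD\varphi ,
\]
and each limit is bounded and pointwise. The first component gives the convergence of the functions themselves. So \eqref{eq:jump} holds for every $\varphi\in\Dom$, outside the same null set.

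Omitting the time variable, write
\begin{align*}
\cR_s(G)={}&\big[G(\mu_s)-G(\lambda_s)\big]-\langle G'(\mu_{s-},\cdot),\mu_s-\lambda_s\rangle\\
&+\big[G(\lambda_s)-G(\mu_{s-})-z_sG'(\mu_{s-},x_s)\big].
\end{align*}
By Lemma \ref{lem:linear} and \eqref{eq:jump}, each of the first two terms is at most $\|\cD G'\|_R|B|(\{s\}\times E)$ in modulus. Taylor's formula in one variable bounds the third by $\frac12\|G''\|_Rz_s^2$.
\end{proof}

In particular, every term of \eqref{eq:ito} is well defined for functions in $\cC_0$.

\begin{lemma}\label{lem:closure}
If $G_n\to G$ in $\cC_0$ and \eqref{eq:ito} holds for each $G_n$, then it holds for $G$.
\end{lemma}

\begin{proof}
Each path of $\mu$ stays in a ball. The integrals against $ds$, $B$ and $Q$ therefore converge pathwise, by dominated convergence. Also $\cR_s(G_n)\to\cR_s(G)$ for each $s$, and Lemma \ref{lem:jump} gives a summable bound independent of $n$. Finally, $g_n(s,x)=(G_n'-G')(s,\mu_{s-},x)$ satisfies
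\[
\int g_n^2\,dQ+\int z^2g_n^2\,d\hat N\longrightarrow0\quad\text{a.s.}
\]
By Lenglart's inequality \cite[I.3.30]{JS}, the two stochastic integrals converge uniformly in probability.
\end{proof}

For $0<m\le1$ and a bounded Borel function $G$ on $M(E)$, define
\[
S_mG(\lambda)=e^{-|\lambda|/m}\sum_{n\ge0}\frac1{m^nn!}\int_{E^n}G\Big(m\sum_{i=1}^n\delta_{y_i}\Big)\lambda^{\otimes n}(dy).
\]
Thus $S_mG(\lambda)=\E\,G(m\Pi)$, where $\Pi$ is a Poisson random measure with intensity $\lambda/m$. Our approximation of $F$ is
\[
F_m(t,\mu)=S_m[F(t,\cdot)](\mu K_m)=\E\,F(t,\xi_m),
\]
where $\xi_m/m$ is Poisson with intensity $\mu K_m/m$. We also use the difference operators
\[
\Delta_yG(\nu)=\frac{G(\nu+m\delta_y)-G(\nu)}m,\qquad\bar\Delta_xG(\nu)=\int K_m(x,dy)\,\Delta_yG(\nu).
\]
For fixed $m$, all of these difference operators commute.

\begin{proposition}\label{prop:poisson}
Let $F$ and $\partial_tF$ be bounded and continuous, and let $F$ vanish outside some ball $M_R$. Then $F_m\in\cC_0$, formula \eqref{eq:ito} holds for $F_m$, and
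\begin{equation}\label{eq:derFm}
F_m'(t,\mu,x)=\E\,\bar\Delta_xF(t,\xi_m),\qquad F_m''(t,\mu,x)=\E\,\bar\Delta_x^2F(t,\xi_m).
\end{equation}
\end{proposition}

\begin{proof}
Fix $m$. Since $\partial_t$ commutes with $S_m$, we omit $t$ where possible. Let $\vartheta$ be a probability measure on $E$ and put $\tau G(\nu)=\int G(\nu+m\delta_y)\vartheta(dy)$. Superposition of independent Poisson measures gives
\[
S_mG(\lambda+z\vartheta)=e^{-z/m}\sum_{n\ge0}\frac{(z/m)^n}{n!}\,S_m[\tau^nG](\lambda).
\]
This is smooth in $z$, and its $l$-th derivative at $0$ is $S_m[m^{-l}(\tau-I)^lG](\lambda)$.

Let $\Lambda$ be $K_m$ or $K_m\pi_j$, and put $F^\Lambda(\mu)=S_mF(\mu\Lambda)$. Taking $\vartheta=\Lambda(x,\cdot)$, we obtain
\begin{align*}
(F^\Lambda)'(\mu,x)&=\int\Lambda(x,dy)\,g_1(\mu\Lambda,y), & g_1(\lambda,y)&=S_m[\Delta_yF](\lambda),\\
(F^\Lambda)''(\mu,x)&=\iint\Lambda(x,dy)\Lambda(x,dy')\,g_2(\mu\Lambda,y,y'), & g_2(\lambda,y,y')&=S_m[\Delta_y\Delta_{y'}F](\lambda).
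\end{align*}
For $\Lambda=K_m$ this is \eqref{eq:derFm}. By \eqref{eq:cont}, the functions $S_mF$, $S_m\partial_tF$, $g_1$ and $g_2$ are bounded and jointly continuous. The kernel $\Lambda$ maps $C_b(E)$ into $\Dom$, and by \eqref{eq:JB}
\begin{equation}\label{eq:DFm0}
\begin{aligned}
\cD F_m'(\mu,\cdot)&=m^{-1}H_m[g_1(\mu K_m,\cdot)],\\
\cD(F^{K_m\pi_j})'(\mu,\cdot)&=m^{-1}H_m\pi_j[g_1(\mu K_m\pi_j,\cdot)].
\end{aligned}
\end{equation}
Hence every $F^\Lambda$ belongs to $\cC_0$. Since $\lambda\pi_j\to\lambda$ for every $\lambda$, these formulas, \eqref{eq:cont} and dominated convergence show that $F^{K_m\pi_j}\to F_m$ in $\cC_0$ as $j\to\infty$.

By Lemma \ref{lem:closure}, it remains to prove \eqref{eq:ito} for $G=F^{K_m\pi_j}$. With $\varphi_i=K_m\psi_{ji}$ we have $G(t,\mu)=h(t,\mu(\varphi_1),\dots,\mu(\varphi_j))$, where
\[
h(t,u)=\sum_{n_1,\dots,n_j\ge0}F\Big(t,m\sum_{i\le j}n_i\delta_{e_i}\Big)\prod_{i\le j}e^{-u_i/m}\frac{(u_i/m)^{n_i}}{n_i!}.
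\]
The sum is finite, so $h\in C^{1,2}([0,T]\times\R^j)$. Moreover $G'=\sum_i\partial_ih\,\varphi_i$ and $G''=\sum_{i,l}\partial_{il}h\,\varphi_i\varphi_l$. By \eqref{eq:decomp}, the processes $\mu(\varphi_i)$ are semimartingales whose continuous martingale parts have brackets $\int\varphi_i\varphi_l\,dQ$. The classical It\^o formula for $h$ is therefore exactly \eqref{eq:ito} for $G$.
\end{proof}

\begin{proposition}\label{prop:approx}
If $F\in\cC$ vanishes outside some ball, then $F_m\to F$ in $\cC_0$ as $m\to0$.
\end{proposition}

\begin{proof}
The functions $F$, $\partial_tF$, $\cD F'$ and $F''$ are bounded. Fix $(t,\mu,x)$ and omit $t$.

\emph{Step 1: identities and bounds.} Define $\rho_m$ by
\begin{equation}\label{eq:rho}
\Delta_yF(\nu)=F'(\nu,y)+m\rho_m(\nu,y).
\end{equation}
Calculus along a single half-line gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
\rho_m(\nu,y)&=\int_0^1(1-\theta)F''(\nu+\theta m\delta_y,y)\,d\theta,\\
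\Delta_x^2F(\nu)&=\int_0^1\!\!\int_0^1F''(\nu+(\theta+\theta')m\delta_x,x)\,d\theta\,d\theta' .
\end{aligned}
\end{equation}
Insert \eqref{eq:rho} in \eqref{eq:DFm0}. By \eqref{eq:JB} we have $m^{-1}H_m\varphi=K_m\cD\varphi$ for $\varphi\in\Dom$, so Fubini's theorem yields
\begin{equation}\label{eq:DFm}
\cD F_m'(\mu,x)=\E\Big[K_m[\cD F'(\xi_m,\cdot)](x)+H_m[\rho_m(\xi_m,\cdot)](x)\Big].
\end{equation}
Next put $U_m=m^{-1}(\bar\Delta_x-\Delta_x)F$. By \eqref{eq:rho} and the second identity in \eqref{eq:JB},
\begin{equation}\label{eq:U}
U_m(\nu)=J_m[\cD F'(\nu,\cdot)](x)+K_m[\rho_m(\nu,\cdot)](x)-\rho_m(\nu,x).
\end{equation}
Since $\bar\Delta_x$ and $\Delta_x$ commute, $\bar\Delta_x^2-\Delta_x^2=(\bar\Delta_x+\Delta_x)(\bar\Delta_x-\Delta_x)$. Therefore
\begin{equation}\label{eq:key}
\bar\Delta_x^2F(\nu)=\Delta_x^2F(\nu)+\int\big[U_m(\nu+m\delta_y)-U_m(\nu)\big]\,\big(K_m(x,dy)+\delta_x(dy)\big).
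\end{equation}
This expresses the averaged mixed differences through $F''$ and $\cD F'$ alone. The kernels have uniformly bounded variation. Hence \eqref{eq:derFm} and \eqref{eq:taylor}--\eqref{eq:key} bound $\cD F_m'$ and $F_m''$ by $C(\sup|\cD F'|+\sup|F''|)$, with $C$ independent of $(m,t,\mu,x)$. The functions $F_m$ and $\partial_tF_m$ are bounded by $\sup|F|$ and $\sup|\partial_tF|$.

\emph{Step 2: limits as $(m,\nu)\to(0,\mu)$.} In this limit $\nu+\theta m\delta_y\to\mu$, uniformly in $y\in E$ and $\theta\in[0,2]$. Suppose that $(\Gamma_m)$ is localizing, and that uniformly bounded Borel functions $h_m(\nu,y)$ tend to a constant $c$ as $(m,\nu,y)\to(0,\mu,x)$. Splitting the integral at a small neighbourhood of $x$ shows that
\begin{equation}\label{eq:loc}
\Gamma_m[h_m(\nu,\cdot)](x)-\Gamma_m(x,E)\,c\longrightarrow0 .
\end{equation}
This applies to $h_m=\cD F'$ with $c=\cD F'(\mu,x)$. By \eqref{eq:taylor}, it also applies to $h_m=\rho_m$ with $c=\frac12F''(\mu,x)$.

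We have $H_m(x,E)=m\,\cD1(x)\to0$, because $K_m1=1$. So the expression inside the expectation in \eqref{eq:DFm}, evaluated at $\nu$ in place of $\xi_m$, tends to $\cD F'(\mu,x)$.

Similarly, \eqref{eq:U} and \eqref{eq:loc} give $U_m(\nu)-c_m\to0$, where $c_m=J_m(x,E)\cD F'(\mu,x)$ does not depend on $\nu$. It follows that $\sup_y|U_m(\nu+m\delta_y)-U_m(\nu)|\to0$. By \eqref{eq:key} and \eqref{eq:taylor}, $\bar\Delta_x^2F(\nu)\to F''(\mu,x)$.

\emph{Step 3: averaging.} For $\psi\in C_b(E)$, the variable $\xi_m(\psi)$ has mean $\mu(K_m\psi)\to\mu(\psi)$ and variance $m\,\mu(K_m(\psi^2))\to0$. Thus $\xi_m\to\mu$ in probability. By Steps 1 and 2, each of $F_m$, $\partial_tF_m$, $\cD F_m'$ and $F_m''$ at $(t,\mu,x)$ has the form $\E\,h_m(\xi_m)$, where the $h_m$ are uniformly bounded and $h_m(\nu)$ tends to the required value as $(m,\nu)\to(0,\mu)$. The expectations converge to the same values.
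\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The series converges absolutely by Lemma \ref{lem:jump}. Let $\chi_n$ be smooth on $[0,\infty)$, equal to $1$ on $[0,n]$ and to $0$ on $[n+1,\infty)$. Put $F^n(t,\mu)=\chi_n(|\mu|)F(t,\mu)$. Then
\[
(F^n)'=\chi_nF'+\chi_n'F,\qquad(F^n)''=\chi_nF''+2\chi_n'F'+\chi_n''F .
\]
Since $\Dom$ contains the constants, $F^n\in\cC$, and $F^n$ vanishes outside $M_{n+1}$.

By Proposition \ref{prop:poisson}, \eqref{eq:ito} holds for $(F^n)_m$. By Proposition \ref{prop:approx} and Lemma \ref{lem:closure}, it holds for $F^n$. On any given ball, $F^n$ and its derivatives agree with those of $F$ for all large $n$. Hence $F^n\to F$ in $\cC_0$, and Lemma \ref{lem:closure} gives \eqref{eq:ito} for $F$.
\end{proof}

\subsection{Some corollaries}

Substituting \eqref{eq:BQ} in \eqref{eq:ito} gives the following.

\begin{corollary}[Controlled superprocesses]\label{cor:csp}
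For every controlled superprocess and every $F\in\cC$,
\begin{align*}
F(t,\mu_t)={}&F(0,\mu_0)+\int_0^t\partial_tF(s,\mu_s)\,ds+\int_0^t\!\!\int\Big(L_sF'+\frac12\gamma_sF''\Big)(s,\mu_s,x)\,\mu_s(dx)ds\\
&+\int_0^t\!\!\int\sqrt{\gamma_s(x)}\,F'(s,\mu_s,x)\,\cW(ds,dx).
\end{align*}
\end{corollary}

\begin{remark}
A function in $C_b^{2,2}$, whose derivatives are understood to be jointly continuous, belongs to $\cC$ and satisfies $F''(\mu,x)=\frac{\delta^2F}{\delta\mu^2}(\mu,x,x)$. So Corollary \ref{cor:csp} contains \cite[Theorem 3.1]{Li}, together with its time-dependent and multidimensional versions. With Example \ref{ex:Feller}, Theorem \ref{thm:main} also contains \cite[Theorem 2]{MO}.
\end{remark}

The next corollary allows a general motion and a general local branching mechanism.

\begin{corollary}[Branching with jumps]\label{cor:jumps}
In the setting of Example \ref{ex:Feller}, let $\mu$ be adapted and c\`adl\`ag, and suppose that for $\varphi\in\Dom$
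\[
\mu_t(\varphi)=\mu_0(\varphi)+\int_0^t\mu_s(\mathcal A\varphi+c_s\varphi)\,ds+\int_0^t\!\!\int\varphi\,d\cM+\int_0^t\!\!\int z\varphi(x)\,d\tilde N .
\]
Here $\cM$ has intensity $\gamma_s(x)\mu_s(dx)ds$, and $N$ has marks $z\in(0,\infty)$ and compensator $n_s(x,dz)\mu_s(dx)ds$. The fields $c,\gamma,n$ are predictable, and
\[
\int_0^T\mu_s\Big(|c_s|+\gamma_s+\int(z\wedge z^2)\,n_s(\cdot,dz)\Big)ds<\infty\quad\text{a.s.}
\]
If $F\in\cC$ and $F'$ is bounded, then $F(t,\mu_t)-F(0,\mu_0)-\int_0^t(\partial_tF+\mathcal G_sF)(s,\mu_s)\,ds$ is a local martingale, where
\[
\mathcal G_sF=\int_E\Big[\mathcal AF'+c_sF'+\frac12\gamma_sF''+\int\big(F(s,\mu+z\delta_x)-F(s,\mu)-zF'\big)n_s(x,dz)\Big]\mu(dx).
\]
\end{corollary}

\begin{proof}
Place the jumps with $z>1$, their compensator and the term in $c$ in the first component of $B$, and place $\mu_s(dx)ds$ in the second. Then Assumption \ref{ass:mu} holds. In \eqref{eq:ito}, the large jumps and their compensator contribute the local martingale $\int zF'\mathbf 1_{\{z>1\}}\,d\tilde N$.

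The jumps of $\mu$ are the measures $z\delta_x$ at the atoms of $N$. Hence $\sum_s\cR_s(F)$ is the $N$-integral of $F(s,\mu_{s-}+z\delta_x)-F(s,\mu_{s-})-zF'(s,\mu_{s-},x)$. Along each path this predictable integrand is bounded by a multiple of $z\wedge z^2$. So its $N$-integral differs from its $\hat N$-integral by a local martingale.
\end{proof}

The noise of a Fleming--Viot process is not orthogonal, but it becomes so after multiplication by a random mass. This is a version of the classical relation between Fleming--Viot processes and normalized superprocesses \cite{KS}.

\begin{corollary}[Fleming--Viot noise]\label{cor:FV}
Let $\mu$ be a continuous adapted process of probability measures on $E$. Suppose that, with $B$, $\cM$ and $\varphi$ as in Assumption \ref{ass:mu},
\[
\mu_t(\varphi)=\mu_0(\varphi)+\int_0^t\!\!\int\cD\varphi\cdot dB+\int_0^t\!\!\int(\varphi(x)-\mu_s(\varphi))\,d\cM .
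\]
Let $F$ be a function on probability measures such that $\theta\mapsto F((1-\theta)\mu+\theta\delta_x)$ is $C^2$ on $[0,1)$, with derivatives $F^{[1]}(\mu,x)$ and $F^{[2]}(\mu,x)$ at $0$. Assume that $F^{[1]}(\mu,\cdot)\in\Dom$ and that $F$, $\cD F^{[1]}$, $F^{[2]}$ are bounded and continuous. Then, with the integrands evaluated at $(\mu_s,x)$,
\[
F(\mu_t)=F(\mu_0)+\int_0^t\!\!\int\cD F^{[1]}\cdot dB+\frac12\int_0^t\!\!\int F^{[2]}\,dQ+\int_0^t\!\!\int F^{[1]}\,d\cM .
\]
\end{corollary}

\begin{proof}
Let $Z>0$ be the stochastic exponential of $\cM((0,\cdot]\times E)$, and put $\lambda_t=Z_t\mu_t$. Integration by parts gives
\[
\lambda_t(\varphi)=\lambda_0(\varphi)+\int_0^t\!\!\int Z\,\cD\varphi\cdot dB+\int_0^t\!\!\int Z(\varphi-\mu_s(\varphi))\,dQ+\int_0^t\!\!\int Z\varphi\,d\cM .
\]
So $\lambda$ satisfies Assumption \ref{ass:mu}, with intensity $Z^2\,dQ$. For $\lambda=Z\mu\ne0$, the function $G(\lambda)=F(\lambda/|\lambda|)$ satisfies $G'=F^{[1]}/Z$ and $G''=(F^{[2]}-2F^{[1]})/Z^2$.

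Multiply $G$ by a smooth function of $|\lambda|$ that vanishes near $0$ and equals $1$ on $[1/n,\infty)$. The product belongs to $\cC$. Since $G$ is constant on rays, Lemma \ref{lem:linear} gives $\mu(F^{[1]}(\mu,\cdot))=0$. Apply Theorem \ref{thm:main} until $Z$ reaches $1/n$. The integrands against $Q$ add up to $F^{[1]}+\frac12(F^{[2]}-2F^{[1]})=\frac12F^{[2]}$. Finally let $n\to\infty$.
\end{proof}

\section{Necessity of the regularity conditions}\label{sec:converse}

In this section $E=\R^d$ and $F$ does not depend on time. In a statement about all controlled superprocesses, the horizon, the probability space and the initial measure are arbitrary.

\subsection{Two characterizations}

Let $p,q,r$ be functions on $M(\R^d)\times\R^d$ with values in $\R^d$, in the symmetric $d\times d$ matrices and in $\R$, respectively. For a controlled superprocess put
\begin{equation}\label{eq:Y}
Y_t=F(\mu_t)-F(\mu_0)-\int_0^t\!\!\int\Big(b_s\cdot p+\frac12\tr(\sigma_s\sigma_s^\top q)+\frac12\gamma_sr\Big)(\mu_s,x)\,\mu_s(dx)ds .
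\end{equation}

\begin{theorem}[Converse of It\^o's formula]\label{thm:converse}
Let $F:M(\R^d)\to\R$ be continuous and bounded on balls. The following are equivalent.
\begin{itemize}
\item[(i)] $F\in\cC$.
\item[(ii)] There are $p,q,r$, continuous and bounded on balls, such that $Y$ is a local martingale for every controlled superprocess with bounded coefficients.
\end{itemize}
In that case $p=\nabla F'$, $q=\nabla^2F'$ and $r=F''$.
\end{theorem}

One may also give up continuous integrands and ask only for a bound on the drift. Let $\cL$ be the class of continuous functions $F$, bounded on balls, with the following property. For each $R$ there is $C_R$ such that, for all $\mu\in M_R$ and $x\in\R^d$,
\begin{itemize}
\item $z\mapsto F(\mu+z\delta_x)$ is $C^1$ on $[0,\infty)$, and its derivative is $C_R$-Lipschitz on $[0,1]$;
\item $F'(\mu,\cdot)$ is $C^1$, and its gradient is bounded by $C_R$ and $C_R$-Lipschitz.
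\end{itemize}
The first condition implies
\begin{equation}\label{eq:quot}
\big|F'(\mu,x)-z^{-1}\big(F(\mu+z\delta_x)-F(\mu)\big)\big|\le C_Rz/2,\qquad\mu\in M_R,\quad0<z\le1 .
\end{equation}
Hence $F'$ is jointly continuous and bounded on balls. The same argument with spatial difference quotients shows that $\nabla F'$ is jointly continuous.

\begin{theorem}[Bounded drift]\label{thm:lip}
Let $F:M(\R^d)\to\R$ be continuous and bounded on balls. The following are equivalent.
\begin{itemize}
\item[(i)] $F\in\cL$.
\item[(ii)] There is a continuous nondecreasing function $\kappa:[0,\infty)\to[0,\infty)$ with the following property. For every controlled superprocess with bounded coefficients, $F(\mu_t)-F(\mu_0)$ is the sum of a local martingale and a process $\int_0^t\beta_s\,ds$ such that
\begin{equation}\label{eq:beta}
|\beta_s|\le\kappa(|\mu_s|)\,\mu_s\big(|b_s|+\tfrac12|\sigma_s|^2+\tfrac12\gamma_s\big).
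\end{equation}
\end{itemize}
Under (i), the local martingale is $\int_0^t\!\int\sqrt{\gamma_s}\,F'(\mu_s,x)\,d\cW$.
\end{theorem}

Both necessity statements follow from one lemma.

\begin{lemma}\label{lem:conv}
Let $F,p,q,r$ be continuous and bounded on balls, and let $\kappa\ge0$ be continuous and nondecreasing. Suppose that, for every controlled superprocess with bounded coefficients, $Y$ is the sum of a local martingale and a process $\int_0^t\beta_s\,ds$ satisfying \eqref{eq:beta}. Then, for all $\lambda$ and $x$, the function $g(z)=F(\lambda+z\delta_x)$ is $C^1$ on $[0,\infty)$, and
\begin{equation}\label{eq:c1}
|g''(z)-r(\lambda+z\delta_x,x)|\le\kappa(|\lambda|+z)\quad\text{on }(0,\infty).
\end{equation}
Moreover $F'$ is continuous and bounded on balls, and for every unit vector $v$ the function $\phi=F'(\lambda,\cdot)$ satisfies
\begin{equation}\label{eq:c2}
|\partial_v\phi-v\cdot p(\lambda,\cdot)|\le\kappa(|\lambda|),\qquad|\partial_v^2\phi-v^\top q(\lambda,\cdot)v|\le\kappa(|\lambda|)\quad\text{on }\R^d .
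\end{equation}
The inequalities are meant in the sense of distributions.
\end{lemma}

\begin{proof}
\emph{Step 1: changing the mass of one atom.} Suppose first that $\lambda$ has finite support, not containing $x$. Let $Z$ solve $dZ=\sqrt Z\,dW$ with $Z_0=z>0$, where $W$ is a real Brownian motion. Then $\mu_t=\lambda+Z_t\delta_x$ is a controlled superprocess with $b=\sigma=0$ and $\gamma=\mathbf 1_{\{x\}}$. For $\cW$ we take the sum of $\sqrt{Z_s}\,\delta_x(dy)\,dW_s$ and an independent white noise with intensity $\lambda(dy)ds$.

Choose $G_\pm\in C^2(0,\infty)$ with $G_\pm''(z)=r(\lambda+z\delta_x,x)\pm\kappa(|\lambda|+z)$. Let $0<z_1<z<z_2$, and let $\tau$ be the exit time of $Z$ from $(z_1,z_2)$, which is a.s.\ finite. The hypothesis and the classical It\^o formula show that $(G_+-g)(Z_{t\wedge\tau})$ and $(g-G_-)(Z_{t\wedge\tau})$ are bounded submartingales. The law of $Z_\tau$ is carried by $\{z_1,z_2\}$ and has mean $z$. Taking expectations and letting $t\to\infty$, we find that $G_+-g$ and $g-G_-$ are convex. This is \eqref{eq:c1}.

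For fixed $x$, such measures $\lambda$ are dense in $M(\R^d)$. Tested against a nonnegative test function, \eqref{eq:c1} passes to the limit by dominated convergence. So it holds for every $\lambda$. Since $g$ is continuous at $0$, the function $F$ satisfies the first condition in the definition of $\cL$. By \eqref{eq:quot}, $F'$ is continuous and bounded on balls, and Lemma \ref{lem:linear} applies.

\emph{Step 2: moving a small mass.} Let $\lambda$ have finite support, let $x$ be arbitrary, and let $\chi$ be the indicator of $\R^d\setminus\supp\lambda$. We consider two cases, both with $\gamma=0$:
\begin{align*}
P_t(x,\cdot)&=\delta_{x+tv}, & (b,\sigma)&=(\chi v,0), & h&=v\cdot p, & c&=1;\\
P_t(x,\cdot)&=\mathrm{Law}(x+vW_t), & (b,\sigma)&=(0,\chi vv^\top), & h&=\tfrac12v^\top qv, & c&=\tfrac12 .
\end{align*}
In each case $P_t(x,\supp\lambda)=0$ for all but finitely many $t$. Therefore the deterministic flow $\mu_t=\lambda+zP_t(x,\cdot)$ is a controlled superprocess with these coefficients, for a white noise $\cW$ of intensity $\mu_s(dy)ds$. Both $Y$ and $\beta$ are bounded on the finite horizon, so the local martingale in the hypothesis has mean zero. Thus
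\[
\Big|F(\mu_t)-F(\mu_0)-z\int_0^tP_s[h(\mu_s,\cdot)](x)\,ds\Big|\le c\,z\,t\,\kappa(|\lambda|+z).
\]
Divide by $z$ and let $z\to0$. By Lemma \ref{lem:linear},
\[
\Big|P_t\phi(x)-\phi(x)-\int_0^tP_s[h(\lambda,\cdot)](x)\,ds\Big|\le c\,t\,\kappa(|\lambda|).
\]
As $t\to0$, the quotient $(P_t\phi-\phi)/t$ converges in the sense of distributions to $\partial_v\phi$ in the first case, and to $\frac12\partial_v^2\phi$ in the second. This proves \eqref{eq:c2} for finitely supported $\lambda$. Density and dominated convergence extend it to all $\lambda$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:converse} and \ref{thm:lip}}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Corollary \ref{cor:csp} shows that (i) implies (ii). Conversely, apply Lemma \ref{lem:conv} with $\kappa=0$. By \eqref{eq:c1} and the continuity of $r$, the function $g$ is $C^2$ on $[0,\infty)$ and $F''=r$. By \eqref{eq:c2} and polarization, $\nabla\phi=p(\lambda,\cdot)$ and $\nabla^2\phi=q(\lambda,\cdot)$ as distributions. The right-hand sides are continuous and bounded, so $\phi\in C_b^2(\R^d)$. Hence $F\in\cC$.
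\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
Assume (ii), and apply Lemma \ref{lem:conv} with $p=q=r=0$. Then \eqref{eq:c1} gives the first condition in the definition of $\cL$, and \eqref{eq:c2} with polarization gives the second.

Assume (i), and define the continuous process
\[
\Xi_t^F=F(\mu_t)-F(\mu_0)-\int_0^t\mu_s\big(b_s\cdot\nabla F'(\mu_s,\cdot)\big)ds-\int_0^t\!\!\int\sqrt{\gamma_s}\,F'(\mu_s,x)\,d\cW .
\]
Suppose first that $F$ vanishes outside a ball. Proposition \ref{prop:poisson} applies to $F$. The function $\rho_m$ of \eqref{eq:rho} and the difference $\Delta_x^2F$ are bounded uniformly in $m$, by the first condition defining $\cL$. For the Gaussian kernel, \eqref{eq:JB} remains true for bounded functions with bounded Lipschitz gradient, if $\nabla^2$ is the weak Hessian. Hence \eqref{eq:DFm}--\eqref{eq:key} hold, and $\cD F_m'$ and $F_m''$ are bounded uniformly in $m$.

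Since $\xi_m\to\mu$ in probability, we have $F_m\to F$ and
\[
F_m'(\mu,x)=\E\,K_m[F'(\xi_m,\cdot)](x)+O(m)\longrightarrow F'(\mu,x).
\]
The uniform bound on the Hessians then gives $\nabla F_m'\to\nabla F'$ pointwise. As in Lemma \ref{lem:closure}, $\Xi_t^{F_m}\to\Xi_t^F$ in probability. By \eqref{eq:ito} for $F_m$,
\[
\Xi_t^{F_m}=\frac12\int_0^t\mu_s\big(\tr(\sigma_s\sigma_s^\top\nabla^2F_m')+\gamma_sF_m''\big)\,ds .
\]
Consequently there is a constant $C(F)$ such that almost surely, for all $s<t$,
\begin{equation}\label{eq:Xi}
|\Xi_t^F-\Xi_s^F|\le C(F)\int_s^t\mu_u(|\sigma_u|^2+\gamma_u)\,du .
\end{equation}

For general $F\in\cL$, the truncations $F^n=\chi_n(|\mu|)F$ belong to $\cL$ and satisfy \eqref{eq:Xi}. A continuous local martingale is constant on every interval on which its bracket is constant. So $\Xi^F$ and $\Xi^{F^n}$ have the same increments on every interval on which $|\mu_u|<n$. Thus $\Xi^F$ is absolutely continuous, and its derivative is bounded by $C(F^n)\mu_s(|\sigma_s|^2+\gamma_s)$ for almost every $s$ with $|\mu_s|<n$. Choose $\kappa$ to be at least $2C(F^n)+\|\nabla F'\|_n$ on $[n-1,n)$, for each $n\ge1$. Then (ii) holds, with the stated local martingale.
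\end{proof}

\begin{remark}
The necessity proofs use degenerate and discontinuous coefficients, which arise from Borel controls. They concern the whole family of controlled superprocesses and do not describe the domain of the generator of one fixed superprocess.
\end{remark}

\subsection{A functional without mixed second derivatives}

\begin{proposition}\label{prop:example}
There is a time-independent $F\in\cC$ such that, for every $\mu\in M(\R^d)$ and all distinct $x,y\notin\supp\mu$,
\begin{equation}\label{eq:blow}
\lim_{z\downarrow0}\frac{F(\mu+z\delta_x+z\delta_y)-F(\mu+z\delta_x)-F(\mu+z\delta_y)+F(\mu)}{z^2}=+\infty .
\end{equation}
\end{proposition}

\begin{proof}
We adapt the classical example of a function with continuous Laplacian that is not $C^2$. Let $\ell(w)=\log\log(e+1/w)\ge0$ for $w>0$. Direct differentiation shows that $w\ell'(w)$ and $w^2\ell''(w)$ are bounded and tend to $0$ as $w\to0$. On $[0,\infty)^2$ put $h(u,v)=uv\,\ell(u+v)$, with $h(0,0)=0$. Away from the origin,
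\[
h_u=v\ell+uv\ell',\qquad h_{uu}=2v\ell'+uv\ell'',\qquad h_{uv}=\ell+(u+v)\ell'+uv\ell'' .
\]
The function $h$ vanishes on the axes. It follows that $h,h_u,h_v,h_{uu},h_{vv}$ exist and are continuous on the closed quadrant, and that $h_{uv}$ is bounded below.

Enumerate the pairs $(O_i,O_i')$ of open balls with rational centres and radii and with disjoint closures. Choose smooth functions $\varphi_i,\eta_i$ with values in $[0,1]$ that are positive exactly on $O_i$ and $O_i'$, respectively. Set
\[
F(\mu)=\sum_{i\ge1}\epsilon_i\,h(\mu(\varphi_i),\mu(\eta_i)),\qquad\epsilon_i=\frac{2^{-i}}{1+\|\cD\varphi_i\|_\infty+\|\cD\eta_i\|_\infty}.
\]
Adding $z\delta_x$ to $\mu$ changes at most one argument in each term. Hence
\[
F'=\sum_i\epsilon_i(h_u\varphi_i+h_v\eta_i),\qquad F''=\sum_i\epsilon_i(h_{uu}\varphi_i^2+h_{vv}\eta_i^2).
\]
The series for $F$, $\cD F'$ and $F''$ converge uniformly on balls, so $F\in\cC$.

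The contribution of the $i$-th term to the quotient in \eqref{eq:blow} is $\epsilon_i$, times a number in $[0,1]$, times an average of $h_{uu}$, $h_{vv}$ or $h_{uv}$. For $z\le1$ it is therefore at least $-C\epsilon_i$, with $C$ depending only on $|\mu|$. Choose $i$ such that $x\in O_i$, $y\in O_i'$ and both balls miss $\supp\mu$. The contribution of this term is
\[
\epsilon_i\,\varphi_i(x)\,\eta_i(y)\,\ell\big(z\varphi_i(x)+z\eta_i(y)\big),
\]
which tends to $+\infty$.
\end{proof}

If $F$ had a continuous second linear derivative near $\mu$, the limit in \eqref{eq:blow} would be finite. Measures without full support are dense, so this $F$ has such a derivative on no nonempty open set. Moreover, super-Brownian motion started from a compactly supported measure has compact support at all times \cite[Chapter III]{Per}. Its entire path thus consists of measures at which \eqref{eq:blow} occurs, and yet Corollary \ref{cor:csp} applies.

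\section{HJB equation and verification theorem}\label{sec:hjb}

Let $A$ be a compact metric space of actions. Let $b,\sigma,\gamma$ be bounded continuous functions on $\R^d\times M(\R^d)\times A$, with $\gamma\ge0$. Let $f(x,\mu,a)$ and $g(\mu)$ be continuous and bounded in modulus by a polynomial in $|\mu|$.

An \emph{admissible pair} from $(t,\lambda)$ consists of a predictable $A$-valued field $\alpha$ and a controlled superprocess $\mu$ on $[t,T]$, with $\mu_t=\lambda$ and coefficients $(b,\sigma,\gamma)(x,\mu_s,\alpha_s(x))$. The value $V(t,\lambda)$ is the infimum over admissible pairs of
\[
\E\Big[\int_t^T\!\!\int f(x,\mu_s,\alpha_s(x))\,\mu_s(dx)ds+g(\mu_T)\Big].
\]
For a function $\Phi(t,\mu)$ put
\[
\mathcal H\Phi(t,\mu,x,a)=b\cdot\nabla\Phi'+\tfrac12\tr(\sigma\sigma^\top\nabla^2\Phi')+\tfrac12\gamma\Phi''+f .
\]
The verification theorems of \cite{Li,Oc} assume $\Phi\in C_b^{1,(2,2)}$. The usual argument now needs only the derivatives that occur in the equation.

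\begin{theorem}[Verification theorem]\label{thm:verif}
Let $\Phi$ be continuous on $[0,T]\times M(\R^d)$ and bounded in modulus by a polynomial in $|\mu|$. Suppose that $\Phi$ is of class $\cC$ on $[0,T']$ for every $T'<T$, and that
\begin{equation}\label{eq:hjb}
\partial_t\Phi(t,\mu)+\int\min_{a\in A}\mathcal H\Phi(t,\mu,x,a)\,\mu(dx)\ge0\quad(t<T),\qquad\Phi(T,\cdot)\le g .
\end{equation}
\begin{itemize}
\item[(i)] Then $\Phi\le V$.
\item[(ii)] Suppose that both relations in \eqref{eq:hjb} are equalities. Let $(\alpha,\mu)$ be an admissible pair from $(t,\lambda)$ such that, almost surely, $\alpha_s(x)$ minimizes $\mathcal H\Phi(s,\mu_s,x,\cdot)$ for $\mu_s(dx)ds$-almost every $(s,x)$. Then this pair is optimal and $\Phi(t,\lambda)=V(t,\lambda)$.
\end{itemize}
\end{theorem}

\begin{proof}
The case $t=T$ is immediate, so fix an admissible pair from $(t,\lambda)$ with $t<T$. By \eqref{eq:csp} with $\varphi=1$, the total mass is a local martingale with bracket at most $\|\gamma\|_\infty\int_t^\cdot|\mu_s|\,ds$. The Burkholder--Davis--Gundy and Gronwall inequalities show that $\sup_s|\mu_s|$ has moments of all orders.

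For large $n$ let $\tau_n=\inf\{s\ge t:|\mu_s|\ge n\}\wedge(T-1/n)$. Up to $\tau_n$, the stochastic integral in Corollary \ref{cor:csp} has a bounded bracket, so it has mean zero. By \eqref{eq:hjb},
\[
\Phi(t,\lambda)\le\E\Big[\Phi(\tau_n,\mu_{\tau_n})+\int_t^{\tau_n}\!\!\int f(x,\mu_s,\alpha_s(x))\,\mu_s(dx)ds\Big].
\]
Letting $n\to\infty$ by dominated convergence proves (i). For the pair in (ii) each inequality is an equality. Its cost is therefore $\Phi(t,\lambda)$, and (i) shows that it is optimal.
\end{proof}

\section{Conclusion}

We first proved It\^o's formula for measure-valued processes with orthogonal continuous noise and compensated point-mass jumps, using only the derivatives that occur in the formula. The argument rests on a Poisson approximation in which the mass of a particle equals its smoothing time. At this scale, identity \eqref{eq:key} controls the averaged mixed differences by derivatives of the two permitted kinds.

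We then showed that, for the family of all controlled superprocesses on $\R^d$ and for continuous time-independent functionals bounded on balls, the class $\cC$ is exactly the domain of the formula with continuous integrands bounded on balls. In the same setting, $\cL$ is exactly the class with the drift bound \eqref{eq:beta}. Finally, the verification theorem was extended to solutions of the HJB equation in $\cC$. Path-dependent functionals and general spatially correlated noise, such as a common transport noise, are not covered by these results.

\begin{thebibliography}{99}

\bibitem{BTW} B. Bouchard, X. Tan and J. Wang, A $C^1$-It\^o's formula for flows of semimartingale distributions, arXiv:2307.07165.

\bibitem{CD} R. Carmona and F. Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications I--II}, Springer, 2018.

\bibitem{CM} A. Cosso and M. Martini, On smooth approximations in the Wasserstein space, arXiv:2303.15160.

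\bibitem{CKLS} A. M. G. Cox, S. K\"allblad, M. Larsson and S. Svaluto-Ferro, Controlled measure-valued martingales: a viscosity solution approach, arXiv:2109.00064.

\bibitem{Daw} D. A. Dawson, Geostochastic calculus, \emph{Canad. J. Statist.} 6 (1978), 143--168.

\bibitem{FM} C. A. Fonseca-Mora, It\^o's formula for L\'evy-It\^o processes taking values in the dual of nuclear space, arXiv:2608.05514.

\bibitem{GPW} X. Guo, H. Pham and X. Wei, It\^o's formula for flows of measures on semimartingales, arXiv:2010.05288.

\bibitem{JT} S. Jacka and R. Tribe, Comparisons for measure valued processes with interactions, \emph{Ann. Probab.} 31 (2003), 1679--1712.

\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

\bibitem{KS} N. Konno and T. Shiga, Stochastic partial differential equations for some measure-valued diffusions, \emph{Probab. Theory Related Fields} 79 (1988), 201--225.

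\bibitem{Li} S. Li, An It\^o-type formula for some measure-valued processes and its application on controlled superprocesses, arXiv:2410.13450.

\bibitem{MO} C. Mandler and L. Overbeck, A functional It\=o-formula for Dawson--Watanabe superprocesses, arXiv:2010.02274.

\bibitem{Mar} M. Martini, Kolmogorov equations on spaces of measures associated to nonlinear filtering processes, \emph{Stochastic Process. Appl.} 161 (2023), 385--423.

\bibitem{Oc} A. Ocello, Controlled superprocesses and HJB equation in the space of finite measures, arXiv:2306.15962 (version of November 2024).

\bibitem{Per} E. Perkins, Dawson--Watanabe superprocesses and measure-valued diffusions, in \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1999)}, Lecture Notes in Math. 1781, Springer, 2002.

\bibitem{Sz} O. Sz\'asz, Generalization of S. Bernstein's polynomials to the infinite interval, \emph{J. Res. Nat. Bur. Standards} 45 (1950), 239--245.

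\bibitem{Wal} J. B. Walsh, An introduction to stochastic partial differential equations, in \emph{\'Ecole d'\'et\'e de probabilit\'es de Saint-Flour XIV}, Lecture Notes in Math. 1180, Springer, 1986.

\end{thebibliography}

\end{document}
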